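# How narrow can a robust confidence band be? The minimax width beyond the bias for Gaussian functional data

Claude

*Autonomous unpublished manuscript*

**Abstract** A simultaneous confidence band that keeps its level when a fraction $\epsilon$ of the curves is corrupted needs a half-width larger than the maximum bias of the median. We study the excess for continuous Gaussian curves with known covariance, bounded expected supremum and known $\epsilon\le 1/4$. Under total variation contamination, metric entropy determines the minimax excess for every covariance, up to a logarithmic factor. Its worst case over covariances of rank at most $\kappa$ has exact order $n^{-1/2}\min\{\kappa^{1/4},(1+n\epsilon^2)^{1/10}\}$. For fixed $\epsilon$, every rate $n^{-a}$ with $2/5<a<1/2$ occurs for some stationary process. Thus the bias plus a constant multiple of the classical half-width is not enough in general, whatever the center of the band. Under gross errors, in contrast, the excess is always of order $n^{-1/2}$. The upper bounds use fully observed curves, while the lower bounds also cover noisy discrete measurements.

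**Keywords** Confidence band · Functional data analysis · Maximum bias · Metric entropy · Minimax lower bound

**Mathematics Subject Classification** 62G15 · 62G35 · 62C20

## 1 Introduction

Uncertainty about a mean curve is commonly reported through a simultaneous confidence band (SCB). For samples without outliers, Degras (2011) and Cao et al. (2012) obtain bands of half-width $n^{-1/2}G(x,x)^{1/2}Q_{1-\alpha}$. Here $G$ is the covariance function and $Q_{1-\alpha}$ is a quantile of the supremum of a standardized Gaussian process. Lima et al. (2019) propose a robust version. They center the band at a least absolute deviation spline, estimate $G$ robustly, and multiply the half-width by a correction factor $c(n)$ calibrated by simulation. They leave the coverage theory open.

Any band with guaranteed coverage must also allow for bias. For a scalar location, Huber (1964) shows that the median has the smallest maximum bias. Huber (1968), Fraiman et al. (2001) and Adrover et al. (2004) construct intervals that account for the bias of their center. If $b$ is the standardized maximum bias of the median, the corresponding improvement of the band of Lima et al. (2019) would be

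$$\hat m(x)\pm G(x,x)^{1/2}\{b+c(n)\,n^{-1/2}Q_{1-\alpha}\}.\tag{1}$$

We ask how small $c(n)$ can be when the center $\hat m$ is chosen freely.

The existing minimax theory does not answer this question. Chen et al. (2018) and Minasyan and Zhivotovskiy (2023) find optimal Euclidean rates for a contaminated Gaussian mean. Lugosi and Mendelson (2019), Minsker (2018) and Depersin and Lecué (2021) study robust estimation in general norms, and the last authors identify the expected supremum as the right measure of Gaussian sampling error. More recently, Prasadan and Neykov (2024), Peng and Neykov (2026) and Hammami (2026) treat constrained means. These rates hold up to constant factors, which multiply the contamination term too. Subtracting $b$ from them leaves a remainder that does not vanish as $n$ grows. Gupta et al. (2023) do study sharp constants, but for Euclidean loss under a covariance bound.

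Our main contribution is a lower bound on the excess of the half-width over $b$ under total variation contamination. It applies to all estimators and to each Gaussian covariance separately. A combination of sample medians matches it up to a logarithmic factor, and up to a constant in the examples of Sect. 4. For fixed $\epsilon$, the factor $c(n)$ in (1) must be of order $n^{1/10}$ in the worst case, even among smooth covariances with bounded $Q_{1-\alpha}$. We also prove that a bounded factor suffices in the gross error model, with that model's value of the bias. To our knowledge, neither the slow rates nor this separation of the two models has appeared before.

The results have limitations. The upper bounds require Gaussian curves that are observed completely, with $G$ and $\epsilon$ known, and their constants are not calibrated for practice. Some knowledge of $\epsilon$ is needed for short intervals even in one dimension (Luo and Gao 2024).

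Section 2 defines the minimax widths. Section 3 presents the bounds, Sect. 4 evaluates them in two families of examples, and Sect. 5 is a short discussion. The theorems are proved in the Appendix.

## 2 Model

An uncontaminated curve has the form $m(x)+G(x,x)^{1/2}\zeta(x)$, $x\in[0,1]$, where $\zeta$ is a centered Gaussian process with unit variance and $G(x,x)>0$. Since $G$ is known, we divide by $G(x,x)^{1/2}$ and take $G(x,x)=1$ from now on. Let $\Gamma_m$ be the law of $m+\zeta$ on $C[0,1]$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function.

We observe i.i.d. curves $Y_1,\dots,Y_n$ whose law $P$ lies in one of two neighborhoods of $\Gamma_m$.

1. *Total variation.* Here $\mathrm{TV}(P,\Gamma_m)=\sup_A|P(A)-\Gamma_m(A)|\le\epsilon$. The maximum bias of the median is $b=\Phi^{-1}(1/2+\epsilon)$.
2. *Gross errors.* Here $P=(1-\epsilon)\Gamma_m+\epsilon\Pi$ for an arbitrary law $\Pi$. The maximum bias of the median is $b_*=\Phi^{-1}[1/\{2(1-\epsilon)\}]$.

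The first neighborhood contains the second. It allows the chance that a curve is corrupted to depend on the curve.

Write $\|\cdot\|$ for the supremum norm. We take the supremum over rational points, which changes nothing for continuous functions and avoids questions of measurability. The minimax half-width is

$$R_n=\inf\Big\{R:\ \text{some estimator }\hat m\text{ satisfies }\inf_{m,P}P^n(\|\hat m-m\|\le R)\ge1-\alpha\Big\},$$

where $m$ ranges over $C[0,1]$ and $P$ over the total variation neighborhood of $\Gamma_m$. Define $R_n^*$ in the same way for gross errors. The infimum of the valid factors in (1) is $n^{1/2}(R_n-b)/Q_{1-\alpha}$.

Let $d(x,y)=[\mathbb E\{\zeta(x)-\zeta(y)\}^2]^{1/2}$, and let $\mathcal N(r)$ be the least number of closed $d$-balls of radius $r$ that cover $[0,1]$. Put $H(r)=\log\{2\mathcal N(r)\}$ and $r_j=2^{1-j}$, so that $\mathcal N(r_0)=1$. Our bounds are expressed through

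$$F(r,h)=\min\Big\{\Big(\frac{rh}{n}\Big)^{1/2},\ r\Big(\frac{\epsilon h}{n}\Big)^{1/3}\Big\},\qquad F_j=F(r_j,H(r_j)),\qquad S_n=n^{-1/2}+\sum_{j\ge1}F_j .$$

## 3 Method

### 3.1 The lower bound under total variation contamination

We work under the following assumptions.

(A1) *The process $\zeta$ is centered and Gaussian, with continuous paths, unit variance and known covariance $G$.*

(A2) *$\mathbb E\|\zeta\|\le w$ for a constant $w$.*

(A3) *The level $\epsilon\in(0,1/4]$ is known, $\alpha\in(0,1/2)$, and $n\ge n_0(\alpha,w)$.*

By Gaussian concentration, (A2) amounts to a bound on $Q_{1-\alpha}$. Both $G$ and $\epsilon$ may vary with $n$. Assumption (A3) gives $2\epsilon\le b\le\min(3\epsilon,0.675)$ and $\epsilon\le b_*\le2\epsilon$. Unless stated otherwise, positive constants $c,C$, and those implicit in $\asymp$, depend only on $\alpha$ and $w$.

**Theorem 1** *Under Assumptions* (A1)–(A3),

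$$R_n\ge b+c\Big(n^{-1/2}+\max_{j\ge1}F_j\Big).$$

The mean functions used in the proof are finite combinations of the functions $G(x,\cdot)$, so they are as smooth as $G$. The proof allows randomized estimators, and therefore covers noisy measurements of the curves on a grid. It also covers bands of random width. If such a band, uniformly over the model, misses $m$ with probability at most $\alpha/2$ and has maximal half-width above $R$ with probability at most $\alpha/2$, then its midpoint shows that $R\ge R_n$.

The theorem rests on the following construction.

**Lemma 1** *Assume* (A1) *and $0<\epsilon\le1/4$. There are absolute constants $c_0\in(0,1/64]$ and $C$ with the following property. Let $M\ge3$, $r^2\log M\le c_0$ and $0<\lambda\le b/r$. Let $x_0,\dots,x_M$ satisfy $d(x_i,x_0)\le r$, and set*

$$g_i=G(x_i,\cdot),\qquad m_i=\lambda(g_i-g_0),\qquad m_i'=m_i+2bg_i .$$

*Then there are laws $P_0,\dots,P_M$ such that, for $1\le i\le M$,*

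$$\mathrm{TV}(P_i,\Gamma_{m_i})=\mathrm{TV}(P_i,\Gamma_{m_i'})=\epsilon,\qquad \mathrm{KL}(P_i,P_0)\le C\lambda^2r^3\max(1,\lambda/b).$$

Here KL is the Kullback–Leibler divergence. The entire contamination budget is needed to make $P_i$ compatible with both $m_i$ and $m_i'$. The same contamination can nevertheless hide the index $i$ outside a thin slab. For $\lambda\le b$, this reduces the divergence from the usual order $\lambda^2r^2$ to $\lambda^2r^3$.

### 3.2 The chained median estimator

Let $\delta_x$ denote evaluation at $x$. For a finite linear combination $u$ of evaluations, let $|u|$ be the standard deviation of $u(\zeta)$, and let $\mathrm{med}(u)$ be the sample median of $u(Y_1),\dots,u(Y_n)$.

Fix a large constant $K=K(\alpha,w)$. Let $J$ be the largest $j\ge1$ with $r_j\epsilon n^{1/2}\ge K$, and put $J=0$ if there is none. For $1\le j\le J$, set

$$\ell_j=\{H(r_j)/(n\epsilon^2)\}^{1/3},\qquad a_j=r_j/\ell_j .$$

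Let $k$ be the largest such $j$ with $a_j>1/4$, and put $k=0$ if there is none. Since $a_{j+1}\le a_j/2$, we have $a_j\le2^{k-j-1}$ for $j>k$. The estimate at $x$ is computed as follows.

Step 1. *Build a chain.* Take minimal $r_j$-nets $T_j$, $0\le j\le J$. Let $\pi_J$ be a point of $T_J$ nearest to $x$, and let $\pi_{j-1}$ be a point of $T_{j-1}$ nearest to $\pi_j$. Ties are broken by a fixed order.

Step 2. *Stretch its links.* Put $u_k=\delta_{\pi_k}$ and, for $k<j\le J$,

$$u_j=u_k+a_j^{-1}(\delta_{\pi_j}-\delta_{\pi_{j-1}}),\qquad \omega_j=a_j.$$

With $\omega_k=1-\sum_{j>k}\omega_j$, we obtain the convex combination $\sum_{j=k}^J\omega_ju_j=\delta_{\pi_J}$.

Step 3. *Combine the medians.* Let $v=\delta_x-\delta_{\pi_J}$, $\tau=8r_J$ and $\psi(z)=\max\{-1,\min(1,z)\}$. Let $\hat t(x)$ be the smallest root $t$ of $\sum_i\psi[\{v(Y_i)-t\}/\tau]=0$, and set

$$\hat m(x)=\sum_{j=k}^J\omega_j\,\mathrm{med}(u_j)+\hat t(x).$$

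Writing a chain as a convex combination of rescaled links is a known device (Talagrand 2014). Attaching each link to $u_k$ makes its cost in bias quadratic in its length.

**Theorem 2** *Under Assumptions* (A1)–(A3), *the band $\hat m\pm(b+CS_n)$ has coverage at least $1-\alpha$ throughout the total variation model. Hence $R_n\le b+CS_n$.*

To compare the two theorems, put $t=n\epsilon^2$. For $1<\gamma\le2$,

$$n^{1/2}F(r,r^{-\gamma})=\min\{r^{(1-\gamma)/2},\ t^{1/6}r^{1-\gamma/3}\}.\tag{2}$$

The branches cross at $r=t^{-1/(3+\gamma)}$, where their value is $t^{(\gamma-1)/(2\gamma+6)}$. Along the dyadic scales, (2) decreases geometrically on both sides of this point. Sudakov's inequality gives $H(r)\le Cr^{-2}$ for $r\le2$, so the case $\gamma=2$ yields

$$S_n\le Cn^{-1/2}(1+n\epsilon^2)^{1/10}\le Cn^{-2/5}.\tag{3}$$

It also shows that the terms $F_j$ with $r_j\le t^{-1/2}$ sum to at most $Cn^{-1/2}$. There are at most $C\log(2+t)$ other terms. Thus, for every $G$, the two bounds on $R_n-b$ agree within a factor $C\log(2+n\epsilon^2)$.

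### 3.3 The minimax width under gross errors

**Theorem 3** *Under Assumptions* (A1)–(A3),

$$b_*+cn^{-1/2}\le R_n^*\le b_*+Cn^{-1/2}.$$

The estimator uses half of the sample to form a confidence set for $m$. If this set has diameter at most $2b_*$, its midrange is accurate enough. Otherwise two of its members, $\theta_+$ and $\theta_-$, differ by more than $2b_*$ at some point $y$. Under gross errors, such a pair accounts for almost all the mass of the observed distribution. A small adjustment of $(\theta_++\theta_-)/2$, based on one median at $y$ from the other half of the sample, then suffices at every point.

## 4 Examples

### 4.1 Covariances of finite rank

As in Lima et al. (2019), let $\kappa\le\infty$ bound the number of nonzero eigenvalues of $G$.

**Corollary 1** *Let $w\ge2$ and assume* (A3). *Over all $G$ of rank at most $\kappa$ satisfying* (A1) *and* (A2),

$$\sup_G\,(R_n-b)\asymp n^{-1/2}\min\{\kappa^{1/4},\ (1+n\epsilon^2)^{1/10}\}.$$

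*The same holds when $G$ is required to be infinitely differentiable and of finite rank.*

*Proof* One upper bound is (3). For the other, let $\kappa<\infty$ and $\rho=\kappa^{-1/2}$. The pseudometric $d$ is induced by a map into $\mathbb R^\kappa$, so comparing volumes gives $\mathcal N(r)\le\mathcal N(\rho)(3\rho/r)^\kappa$ for $r<\rho$. Hence $H(r)\le C\kappa\log(3\rho/r)$ for $r<\rho$, while $H(r)\le Cr^{-2}$ for $r\ge\rho$. It follows that $\sum_j\{r_jH(r_j)\}^{1/2}\le C\kappa^{1/4}$.

For the lower bound, put $p=\lfloor\min\{\kappa,(n\epsilon^2)^{2/5}\}\rfloor-1$. If $p<2$, apply Theorem 1 with $G\equiv1$. Otherwise choose at least $e^{cp}$ unit vectors in $\mathbb R^p$ with mutual distances at least $1/2$. Let $v(x)$ be an infinitely differentiable curve on the unit sphere that passes through them. With independent standard normal $\xi_0\in\mathbb R$ and $\xi\in\mathbb R^p$, define

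$$\zeta(x)=(1-1/p)^{1/2}\xi_0+p^{-1/2}\langle v(x),\xi\rangle .$$

Then $\mathbb E\|\zeta\|\le2$, and $H(r)\ge cp$ for $r<p^{-1/2}/4$. For the scale $r_j\in[p^{-1/2}/8,\,p^{-1/2}/4)$,

$$F_j\ge cn^{-1/2}\min\{p^{1/4},(n\epsilon^2)^{1/6}p^{-1/6}\}=cn^{-1/2}p^{1/4}.$$

Theorem 1 completes the proof. ∎

Consequently, given any constant correction factor and any fixed $\epsilon\in(0,1/4]$, there is a single smooth covariance of finite rank for which (1) fails to have level $1-\alpha$ in the total variation model. The failure holds for every center and all large $n$.

### 4.2 Stationary processes

**Corollary 2** *Assume* (A1)–(A3), *and let constants depend also on $\gamma$ and on the constants in the entropy conditions below.*

(i) *If $H(r)\le Cr^{-\gamma}$ on $(0,1]$ for some $\gamma<1$, then $R_n-b\asymp n^{-1/2}$.*

(ii) *If $H(r)\asymp r^{-\gamma}$ on $(0,1]$ for some $\gamma\in(1,2)$, then*

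$$R_n-b\asymp n^{-1/2}(1+n\epsilon^2)^{(\gamma-1)/(2\gamma+6)}.$$

*Proof* In case (i), $\sum_j\{r_jH(r_j)\}^{1/2}\le C$. In case (ii), use (2). Both claims then follow from Theorems 1 and 2. ∎

Case (i) includes every fixed Hölder continuous covariance. For case (ii), take

$$G(x,y)=1-\big(1-\tfrac13\log|x-y|\big)^{-2/\gamma},\qquad x\ne y.$$

Regard this as a function of $|x-y|$, extended by zero beyond 1. It is decreasing, and it is convex because $1+2/\gamma\le3$. By Pólya's criterion it is a covariance.

For $r\le1$, we have $d(x,y)\le r$ exactly when $|x-y|\le\exp\{3-3(\sqrt2/r)^\gamma\}$. Therefore $H(r)\asymp r^{-\gamma}$, and Dudley's entropy criterion gives continuous paths. For this one process and fixed $\epsilon$,

$$R_n-b\asymp n^{-2/(3+\gamma)},\qquad R_n^*-b_*\asymp n^{-1/2}.$$

As $\gamma$ varies, the first exponent covers the interval $(2/5,1/2)$.

## 5 Discussion

For Gaussian curves, the critical value $Q_{1-\alpha}$ controls the excess width under gross errors. It does not do so when corruption may depend on the curve, and no change of estimator repairs this. The slow rates require rough paths, or smooth paths with many oscillations. Their role is to show that no constant correction factor works across all covariances.

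It is known from the study of hyperplane tessellations that signs of Gaussian variables are governed by $d^{1/2}$ rather than $d$ (Bilyk and Lacey 2015; Dirksen et al. 2022). This explains the first branch of $F$ for procedures based on medians. Theorem 1 shows that every procedure pays this price, unless it accepts the additional bias described by the second branch.

We have not removed the logarithmic gap for general $G$, which is present for instance when $\gamma=1$. Upper bounds with an estimated covariance or with discrete measurements also remain open.

## Appendix

We use symmetrization, contraction, the bounded differences inequality, and the Gaussian inequalities of Slepian, Sudakov and Sudakov–Fernique in their standard forms (Ledoux and Talagrand 1991; Boucheron et al. 2013). In particular, under (A2), a set with mutual $d$-distances greater than $r$ has log-cardinality at most $Cr^{-2}$.

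Two further facts are needed. First, let $f_1,\dots,f_M$ satisfy $|f_l|\le1$ and $\mathbb Ef_l(\zeta)^2\le\sigma^2$. For i.i.d. copies $\zeta_i$ of $\zeta$, Bernstein's inequality gives

$$\mathbb E\max_l\Big|\frac1n\sum_if_l(\zeta_i)-\mathbb Ef_l(\zeta)\Big|\le C\Big[\sigma\Big\{\frac{\log(2M)}n\Big\}^{1/2}+\frac{\log(2M)}n\Big].\tag{4}$$

Second, for jointly Gaussian standard normal variables $Z,Z'$,

$$\mathbb P(1\{Z\le z\}\ne1\{Z'\le z'\})\le\{\mathbb E(Z-Z')^2\}^{1/2}+|z-z'|.\tag{5}$$

It suffices to check (5) for $z=z'$. The event then implies $|Z+Z'-2z|\le|Z-Z'|$. The sum and difference are independent, so the latter event is most likely at $z=0$, where its probability is $\pi^{-1}\arccos\mathbb E(ZZ')$.

### A.1 Proof of Lemma 1

Expectations and densities refer to $\Gamma_0$, and all constants in this proof are absolute. Note that $r\le1/8$ and $\lambda r\le1$. Put

$$Z_i=\zeta(x_i),\qquad d_i=d(x_i,x_0),\qquad U_i=Z_i-b-\lambda d_i^2/2,\qquad V_i=1+|Z_i-Z_0|/r .$$

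Then $|U_i-U_0|\le rV_i$. By the Cameron–Martin formula, $\Gamma_{m_i}$ and $\Gamma_{m_i'}$ have densities

$$f_i=e^{\lambda(U_i-U_0)},\qquad f_i'=f_ie^{2bU_i}.$$

They give mass $1/2-\epsilon$ and $1/2+\epsilon$, respectively, to $\{U_i>0\}$. Hence a function $p_i$ is a density at total variation distance exactly $\epsilon$ from both as soon as

$$p_i\text{ lies between }f_i\text{ and }f_i',\qquad \mathbb E(p_i;U_i>0)=\mathbb E(p_i;U_i\le0)=1/2.\tag{6}$$

We construct such functions close to a common density $p_0$. Set

$$\beta=\min(1,\lambda/b),\qquad \ell=r\max(1,\lambda/b),$$

so that $r\le\ell\le1$ and $\beta b\ell=\lambda r$.

*The common density.* Let $\Omega=\{\max_i|U_i-U_0|\le|U_0|/8\}$. We have $\mathbb E\max_i|U_i-U_0|\le Cc_0^{1/2}$. Splitting according to whether $|U_0|\le c_0^{1/4}$ and using Markov's inequality gives $\mathbb P(\Omega^c)\le Cc_0^{1/4}$.

Let $W=1$ on $\Omega$ and $W=\beta$ elsewhere, and define

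$$p_0=\exp(2b\sigma_\pm WU_0)\quad\text{on }\{\pm U_0>0\}.$$

We claim that $\sigma_+,\sigma_-\in[1/4,3/4]$ can be chosen to give each half mass $1/2$. If $W$ were identically 1, these masses would be

$$\tfrac12e^{-b^2/2}\,\mathbb E\exp\{\pm(2\sigma_\pm-1)b|Z_0|\}.$$

At the two ends of $[1/4,3/4]$, the exponent is $b|Z_0|/2$ or $-b|Z_0|/2$. In the first case the mass is at least $1/2+cb$, by Jensen's inequality and $\mathbb E|Z_0|>0.79>0.675\ge b$. In the second case it is at most $1/2-cb$.

Restoring $W$ changes each mass by at most

$$2b\,\mathbb E(|U_0|e^{2|U_0|};\Omega^c)\le Cb\,c_0^{1/8}.$$

For small $c_0$, the claim follows from the intermediate value theorem.

*Clipping.* Let $\bar p_i$ be the pointwise projection of $p_0$ onto the interval with endpoints $f_i$ and $f_i'$. Define the slab $B_i=\{|U_0|\le8\ell V_i\}$. Outside $B_i$ we have $|U_i-U_0|\le|U_0|/8$ and $|\log f_i|\le\beta b|U_0|/8$. Consequently,

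$$\frac{\log f_i}{2bU_0}\le\frac\beta{16}\le\frac{\log p_0}{2bU_0}\le\frac34\le\frac{\log f_i'}{2bU_0},$$

so $\bar p_i=p_0$ outside $B_i$.

On $B_i\cap\Omega$, the number $\log p_0$ lies between $0$ and $2bU_i$. Thus $p_0f_i$ lies between $f_i$ and $f_i'$, and

$$|\log\bar p_i-\log p_0|\le|\log f_i|\le\lambda rV_i.$$

On $B_i\setminus\Omega$, we have

$$|\log p_0|\le2b\beta|U_0|\le16\lambda rV_i,\tag{7}$$

and therefore $|\log\bar p_i-\log p_0|\le|\log f_i-\log p_0|\le17\lambda rV_i$. Since $|\log p_0|\le16V_i$ on all of $B_i$, we conclude that

$$|\bar p_i-p_0|\le C\lambda r\,e^{CV_i}1_{B_i}.\tag{8}$$

*The size of the slab.* Write $Z_i-Z_0=-(d_i^2/2)Z_0+D$, where $D$ is centered normal, independent of $Z_0$, with variance at most $r^2$. Put $V=1+|D|/r$. Then $V_i\le V+(|U_0|+1)/16$. On $B_i$ this implies $V_i\le3V$, and hence $|U_0|\le24\ell V$. Conditioning on $V$ gives, for each fixed $A>0$,

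$$\mathbb E(e^{AV_i};B_i)\le C\ell\,\mathbb E(Ve^{3AV})\le C_A\ell.\tag{9}$$

By (8) and (9),

$$\mathbb E|\bar p_i-p_0|\le C\lambda r\ell,\qquad \mathbb E\{(\bar p_i-p_0)^2/p_0\}\le C\lambda^2r^2\ell.\tag{10}$$

*Restoring the masses.* Let $e_+=\mathbb E(\bar p_i;U_i>0)-1/2$ and $e_-=\mathbb E(\bar p_i;U_i\le0)-1/2$. Then

$$e_+=\mathbb E(\bar p_i-p_0;U_i>0)+\mathbb E\{(p_0-1)(1_{U_i>0}-1_{U_0>0})\}+\{\mathbb P(U_i>0)-\mathbb P(U_0>0)\}.$$

The first term is bounded by (10). The signs of $U_i$ and $U_0$ can differ only on $B_i\setminus\Omega$, so (7) and (9) bound the second by $C\lambda r\ell$. The third is at most $\lambda r^2$ in absolute value. Since $e_++e_-=\mathbb E(\bar p_i-p_0)$, we obtain $|e_\pm|\le C\lambda r\ell$.

On each of the two halves, one of $f_i,f_i'$ has mass $1/2-\epsilon$ and the other has mass $1/2+\epsilon$. Mix $\bar p_i$ with the one whose error has the opposite sign, giving that function weight $|e_\pm|/(\epsilon+|e_\pm|)$. The resulting $p_i$ satisfies (6), and

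$$|p_i-\bar p_i|\le C\lambda r\ell\,|f_i'-f_i|/\epsilon.$$

Moreover,

$$\mathbb E\{(f_i'-f_i)^2/p_0\}\le4b^2\,\mathbb E(f_i^2U_i^2e^{4|U_i|+2|U_0|})\le C\epsilon^2,$$

because $\log f_i$, $U_i$ and $U_0$ are Gaussian with bounded means and variances. Let $P_i$ have density $p_i$. Together with (10), these bounds give

$$\mathrm{KL}(P_i,P_0)\le\mathbb E\{(p_i-p_0)^2/p_0\}\le C\lambda^2r^2\ell .$$

This is the stated bound. ∎

### A.2 Proof of Theorem 1

*The parametric term.* We first record the classical two-point bounds

$$R_n\ge b+cn^{-1/2},\qquad R_n^*\ge b_*+cn^{-1/2}.\tag{11}$$

Let $g=G(0,\cdot)$. The process $\zeta^\perp=\zeta-\zeta(0)g$ is independent of $\zeta(0)$. Let $P_\pm$ be the law of $(Z\pm t)g+\zeta^\perp$, where $Z$ is independent of $\zeta^\perp$ and has density $\{\phi(z-b)+\phi(z+b)\}/2$. Then $P_\pm$ lies in the total variation neighborhood of $\Gamma_{\pm(b+t)g}$.

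The density of $Z$ has Fisher information bounded by an absolute constant. Hence the Hellinger distance between $P_+$ and $P_-$ is at most $Ct$, and $\mathrm{TV}(P_+^n,P_-^n)\le Ctn^{1/2}$. A valid half-width below $b+t$ would force the latter distance to be at least $1-2\alpha$. This is impossible for $t=cn^{-1/2}$ with $c$ small. For gross errors, repeat the argument with $b_*$ and the density $(1-\epsilon)\phi(|z|-b_*)$.

*One scale.* Let $M_j$ be the largest size of a set with mutual distances greater than $r_j$ inside a ball of radius $r_{j-1}$. Put $h_j=\log M_j$, so that $h_j\le Cr_j^{-2}$. We claim that

$$R_n-b\ge cF(r_j,h_j),\qquad j\ge1.\tag{12}$$

Set $r=r_{j-1}$, $M=\min\{M_j,\lfloor\exp(c_0/r^2)\rfloor\}$ and $h=\log M$. Then $h\le h_j\le C(1+h)$. Fix a large constant $C_0\ge2$. If $h\le C_0$, the first branch of $F$ gives $F(r_j,h_j)\le Cn^{-1/2}$. If $h_j>n\epsilon^2$, the second gives $F(r_j,h_j)\le r_j(h_j/n)^{1/2}\le Cn^{-1/2}$. In both cases (12) follows from (11).

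In the remaining case, take $M$ of the separated points, let $x_0$ be the center of their ball, and put $\lambda=c_1F(r,h)/r^2$ with $c_1\le1$. Since $h\le n\epsilon^2$, we have $\lambda r\le\epsilon\le b$, so Lemma 1 applies. The two branches of $F$ give $n\lambda^2r^3\le c_1^2h$ and $n\lambda^3r^3/b\le c_1^3h$. Thus $n\,\mathrm{KL}(P_i,P_0)\le Cc_1^2h$.

Suppose that an estimator has a valid half-width $R\le b+\lambda r^2/16$. The event

$$A_i=\{\|\hat m-m_i\|\le R,\ \|\hat m-m_i'\|\le R\}$$

then has $P_i^n(A_i)\ge1-2\alpha$. These events are disjoint, because for distinct $i,l\ge1$,

$$m_i'(x_i)-m_l(x_i)=2b+\lambda d(x_i,x_l)^2/2>2b+\lambda r^2/8\ge2R.$$

Fano's inequality now gives

$$(1-2\alpha)h\le n\max_i\mathrm{KL}(P_i,P_0)+\log2\le Cc_1^2h+\log 2.$$

This is false when $c_1$ is small and $C_0$ is large. Hence $R_n-b\ge c_1F(r,h)/16$, which proves (12).

*All scales.* We pass from local to global entropy as in Yang and Barron (1999). Since $\mathcal N(r_j)\le M_j\mathcal N(r_{j-1})$, we have $H(r_j)\le\log2+\sum_{i=1}^jh_i$. The function $F$ is increasing and subadditive in $h$, and $F(r/2,h)\le2^{-1/2}F(r,h)$. Therefore, by (11) and (12),

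$$F_j\le Cn^{-1/2}+\sum_{i=1}^j2^{-(j-i)/2}F(r_i,h_i)\le C(R_n-b).$$

Together with (11), this proves the theorem. ∎

### A.3 Proof of Theorem 2

Couple each $Y_i$ with a clean curve $m+\zeta_i$ so that the pairs are independent and $\mathbb P(Y_i\ne m+\zeta_i)\le\epsilon$. With probability at least $1-\alpha/3$, the fraction $\hat\epsilon$ of unequal pairs is at most $\epsilon+Cn^{-1/2}$.

For $1\le j\le J$, Sudakov's inequality gives $\ell_j\le CK^{-2/3}$. We take $K$ large enough that $\ell_j\le1/4$. The definitions then give $H(r_j)/n=\epsilon^2\ell_j^3$ and

$$\begin{aligned}&H(r_j)/n\le4r_j,\quad \{r_jH(r_j)/n\}^{1/2}\le2F_j&&(1\le j\le k),\\ &|u_j-u_k|\le2\ell_j,\quad \omega_j\epsilon\ell_j^2=F_j&&(k<j\le J).\end{aligned}\tag{13}$$

*The medians.* Define

$$\nu(u,z)=n^{-1}\sum_i1\{u(\zeta_i)\le z|u|\}-\Phi(z).$$

As $x$ varies, the pair $(\pi_j,\pi_{j-1})$ takes at most $\mathcal N(r_j)$ values. Summing (4) along $\pi_0,\dots,\pi_k$, and using (5) and (13), gives $\mathbb E\sup_x|\nu(u_k,z)|\le CS_n$ for each fixed $z$.

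For $j>k$, the pair $(u_j,u_k)$ also takes at most $\mathcal N(r_j)$ values, and $u_j/|u_j|$ is within $4\ell_j$ of $u_k$. One more application of (4) and (5) gives

$$\mathbb E\sup_x|\nu(u_j,z)|\le C(S_n+\epsilon\ell_j^2).$$

These constants do not depend on $K$.

Put $e_k=0$ and $e_j=\epsilon\ell_j^2+\{(j-k)/n\}^{1/2}$ for $j>k$. Define $z_j$ by

$$\Phi(z_j)=1/2+\epsilon+C_1(S_n+e_j).$$

We choose $C_1$ large first, and then $K$ and $n_0$. By (3) and $J\le\log_2n$, the right side is at most $0.9$, so $z_j-b\le C(S_n+e_j)$.

Apply the bounded differences inequality at $z_j$ and $-z_j$, each with failure probability $\alpha e^{k-j}/16$. Outside a further event of probability $\alpha/3$, we obtain

$$|\nu(u_j,\pm z_j)|+\hat\epsilon<\Phi(z_j)-1/2\qquad\text{for all }x\text{ and }k\le j\le J.$$

More than half of the values $u_j(Y_i-m)$ are then at most $z_j|u_j|$, and fewer than half are at most $-z_j|u_j|$. Thus $|\mathrm{med}(u_j)-u_j(m)|\le z_j|u_j|$.

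The weighted mean of the $u_j$ is $\delta_{\pi_J}$, which has norm one. Hence

$$\Big(\sum_j\omega_j|u_j|\Big)^2\le\sum_j\omega_j|u_j|^2\le1+\sum_j\omega_j|u_j-u_k|^2\le1+4S_n/\epsilon.$$

Also $|u_j|\le2$, and $\sum_j\omega_je_j\le CS_n$ by (13) and the geometric decay of the weights. It follows that, for all $x$,

$$\Big|\sum_j\omega_j\mathrm{med}(u_j)-m(\pi_J)\Big|\le b(1+4S_n/\epsilon)^{1/2}+CS_n\le b+CS_n.\tag{14}$$

*The remainder.* The variable $v(\zeta)/\tau$ is centered normal with standard deviation at most $1/8$. Differentiating in $s$ therefore shows that

$$\pm\mathbb E\psi\{v(\zeta)/\tau\pm s\}\ge0.95s,\qquad 0\le s\le3/4.$$

Fix $s$. By symmetrization, contraction, (A2) and Markov's inequality, with probability at least $1-\alpha/3$ both corresponding clean sample averages are within $C/(\tau n^{1/2})$ of their means, uniformly in $x$. Contamination changes each average by at most $2\hat\epsilon$.

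Take $s=5\epsilon/2+C_2/(\tau n^{1/2})$, with $C_2$ large and independent of $K$. Since $\tau n^{1/2}\ge\min(K,n^{1/2})$, we have $s\le3/4$ for large $K$ and $n_0$. Using $\tau\le16$, we see that the nonincreasing estimating function of Step 3 is positive at $v(m)-s\tau$ and negative at $v(m)+s\tau$. The definition of $J$ gives $\epsilon r_J\le2Kn^{-1/2}$, so

$$|\hat t(x)-v(m)|\le s\tau\le Cn^{-1/2}.$$

Adding this to (14) proves the theorem. ∎

### A.4 Proof of Theorem 3

The lower bound is in (11). For the upper bound, put $\delta=C_3n^{-1/2}$ with $C_3$ large, and let $K'$ be a large absolute constant. If $\epsilon\le K'\delta$, then Theorem 2 and (3) give $R_n^*\le R_n\le Cn^{-1/2}$. We may therefore assume that $s=(\delta/\epsilon)^{1/3}$ is smaller than any prescribed absolute constant. Put

$$\Delta=\epsilon s^2=\delta/s.$$

*A confidence set.* We combine likelihood comparison sets, as in Yatracos (1985), with Gaussian smoothing, which Minasyan and Zhivotovskiy (2023) use for medians.

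Let $\hat m_0$ be the estimator of Theorem 2, computed from the first $n_1=\lfloor n/2\rfloor$ curves with error probability $\alpha/3$. On its coverage event, $\|\hat m_0-m\|\le0.9$.

Let $\mathcal A$ consist of the planar sets

$$\{z:\langle a_1,z\rangle\le t_1,\ \langle a_2,z\rangle\le t_2\},\qquad |a_l|=1,\quad |t_l|\le2.$$

They are indexed by a bounded parameter $\vartheta\in\mathbb R^6$. With $\xi$ standard normal in $\mathbb R^2$, let $\mathcal F$ consist of the functionals

$$f(g)=\mathbb P\{(g(x),g(y))+s\xi\in A\},\qquad x,y\in[0,1],\quad A\in\mathcal A.$$

Call $\theta\in C[0,1]$ *accepted* if $\|\theta-\hat m_0\|\le1$ and

$$n_1^{-1}\sum_{i\le n_1}f(Y_i-\theta)\ge(1-\epsilon)\mathbb Ef(\zeta)-\Delta\qquad\text{for all }f\in\mathcal F.\tag{15}$$

In the gross error model, $Y_i=m+\zeta_i$ whenever $I_i=1$, where the $I_i$ are i.i.d. Bernoulli$(1-\epsilon)$ and independent of the $\zeta_i$. By (5), two members of $\mathcal F$ satisfy

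$$|f(g)-f'(g)|\le Cs^{-1}\{|g(x)-g(x')|+|g(y)-g(y')|+(1+\|g\|)|\vartheta-\vartheta'|\}.$$

Symmetrize $\sum_iI_if(\zeta_i)$ with Gaussian multipliers and condition on the $I_i$ and $\zeta_i$. The Sudakov–Fernique inequality bounds the expected supremum by that of

$$Cs^{-1}\Big[\sum_i\gamma_i'\zeta_i(x)+\sum_i\gamma_i''\zeta_i(y)+\Big\{\sum_i(1+\|\zeta_i\|)^2\Big\}^{1/2}\langle\gamma,\vartheta\rangle\Big],$$

where $\gamma_i'$, $\gamma_i''$ and $\gamma\in\mathbb R^6$ are independent and standard normal. Since $\mathbb E\|\sum_i\gamma_i'\zeta_i\|\le wn^{1/2}$ and $\mathbb E\|\zeta\|^2\le w^2+1$, we get

$$\mathbb E\sup_{f\in\mathcal F}\Big\{(1-\epsilon)\mathbb Ef(\zeta)-n_1^{-1}\sum_{i\le n_1}I_if(\zeta_i)\Big\}\le\frac C{sn^{1/2}}.$$

By bounded differences, this supremum is at most $\Delta/2$ with probability at least $1-\alpha/3$, provided $C_3$ is large.

We work on this event and on the coverage event of $\hat m_0$. Each $f$ is nonnegative and $C/s$-Lipschitz, so all functions in some neighborhood of $m$ are accepted. Let $\mathcal K$ be the set of accepted members of a fixed countable dense subset of $C[0,1]$. Then $m$ belongs to the closure of $\mathcal K$. All further constants are absolute.

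*A mass inequality.* Fix $x,y$, and let $\Sigma$ be the covariance matrix of $(\zeta(x),\zeta(y))+s\xi$. Write

$$\theta^\circ=\Sigma^{-1/2}(\theta(x),\theta(y))^{\mathrm T}.$$

The columns $v_1,v_2$ of $\Sigma^{1/2}$ satisfy $\theta(x)=\langle v_1,\theta^\circ\rangle$, $\theta(y)=\langle v_2,\theta^\circ\rangle$ and $|v_1|^2=|v_2|^2=1+s^2$.

Take two or three accepted functions $\theta_l$. Form the Voronoi cells of the distinct points among $(\theta_l(x),\theta_l(y))$ in the metric defined by $\Sigma^{-1}$. Each bisector passes through a midpoint at Euclidean distance at most $\sqrt2$ from the two points concerned. Hence each cell, translated so that its point is at the origin, belongs to $\mathcal A$.

Sum (15) over these cells. The left sides add up to one. With $\varphi$ the standard bivariate normal density, we obtain

$$\int\max_l\varphi(z-\theta_l^\circ)\,dz\le\frac{1+3\Delta}{1-\epsilon}\le2\Phi(b_*)+4\Delta.\tag{16}$$

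This bound is trivial if all the points coincide. For two functions, the integral equals $2\Phi(|\theta_1^\circ-\theta_2^\circ|/2)$. Using $b_*s^2\le2\Delta$, we conclude that

$$|\theta_1^\circ-\theta_2^\circ|\le2b_*+C\Delta,\qquad\|\theta_1-\theta_2\|\le2b_*+C_4\Delta.\tag{17}$$

*The estimator.* Set $\hat m=0$ if $\mathcal K$ is empty, which does not occur on our event. If $\mathcal K$ has diameter at most $2b_*$, let $\hat m$ be its pointwise midrange. Then $\|\hat m-m\|\le b_*$.

Otherwise take the first pair in $\mathcal K$ at distance greater than $2b_*$. After relabeling, write it as

$$\theta_\pm=\bar\theta\pm De,\qquad D>b_*,\qquad \|e\|=e(y)=1,$$

for a point $y$ determined by the pair. By (17), $|m(y)-\bar\theta(y)|\le b_*+C_4\Delta$.

Let $\hat\mu$ be the median of $Y_i(y)$, $i>n_1$. Let $t$ be the projection of $\hat\mu-\bar\theta(y)$ onto $[-C_4\Delta,C_4\Delta]$, and define

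$$\hat m=\bar\theta+te .$$

Conditionally on the first half of the sample, Hoeffding's inequality gives $|\hat\mu-m(y)|\le b_*+\delta$ with probability at least $1-\alpha/3$. On this event, the interval $m(y)\pm(b_*+\delta)$ contains $\hat\mu$ and meets the interval $\bar\theta(y)\pm C_4\Delta$. It therefore contains the projection of $\hat\mu$ onto the latter interval, that is,

$$|\hat m(y)-m(y)|\le b_*+\delta.\tag{18}$$

It remains to transfer this bound from $y$ to the other points.

*Locating the true mean.* Fix $x$ with $|\hat m(x)-m(x)|>b_*$, and use the notation above for the pair $x,y$. Put $L=D|e^\circ|$. From $e(y)=1$ and (17),

$$|L-b_*|\le C\Delta,\qquad |e^\circ|\le1+Cs^2.\tag{19}$$

The choice of $x$ gives

$$|m^\circ-\bar\theta^\circ|\ge(b_*-C_4\Delta)(1+s^2)^{-1/2}\ge L-C\Delta.$$

We can thus choose $z_0$ with $|z_0-m^\circ|\le C\Delta$ and $|z_0-\bar\theta^\circ|\ge L$. Applying (16) to $m,\theta_+,\theta_-$ and then moving $m^\circ$ to $z_0$ gives

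$$\int\{\varphi(z-z_0)-\max_\pm\varphi(z-\theta_\pm^\circ)\}_+\,dz\le2\Phi(b_*)-2\Phi(L)+C\Delta\le C\Delta.\tag{20}$$

Let $\rho=\min_\pm|z_0-\theta_\pm^\circ|$, and suppose that $\rho>0$. The two vectors $z_0-\theta_\pm^\circ$ have inner product $|z_0-\bar\theta^\circ|^2-L^2\ge0$. By Slepian's inequality, the components of $\xi$ in both directions exceed 1 with probability at least $\Phi(-1)^2$. On that event,

$$\varphi(z_0+\xi-\theta_\pm^\circ)\le e^{-\rho}\varphi(\xi).$$

The integral in (20) is therefore at least $\Phi(-1)^2(1-e^{-\rho})$. Hence $\rho\le C\Delta$, and $m^\circ$ is within $C\Delta$ of $\theta_+^\circ$ or of $\theta_-^\circ$.

*Conclusion.* With the corresponding sign, write

$$\pm(m-\hat m)=Be+h,\qquad B=D\mp t\ge b_*/2,\qquad h=\pm(m-\theta_\pm).$$

Then $|h^\circ|\le C\Delta$, and $B+h(y)\le b_*+\delta$ by (18).

Let $\sigma$ be the sign of $Be(x)+h(x)$, and put $a=1-\sigma e(x)\ge0$. Expanding the squares and using (19) gives

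$$|\sigma v_1-e^\circ|^2\le Cs^2+2a,\qquad |v_2-e^\circ|^2\le Cs^2.$$

Consequently,

$$\begin{aligned}|\hat m(x)-m(x)|&=B+h(y)-Ba+\langle\sigma v_1-v_2,h^\circ\rangle\\&\le b_*+\delta-b_*a/2+C\Delta(s+a^{1/2})\\&\le b_*+\delta+C\Delta s+C\Delta^2/b_* .\end{aligned}$$

Finally, $\Delta s=\delta$ and $\Delta^2/b_*\le\Delta s^2\le\delta$. Thus $\|\hat m-m\|\le b_*+C\delta$ with probability at least $1-\alpha$. ∎
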